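\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\TT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\hH}{\widehat H}
\newcommand{\Rat}{\operatorname{Rat}}

\title[Small frames in almost every dimension]{Small frames for phase retrieval in almost every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 94A12, 55Q45}

\begin{document}

\begin{abstract}
Let $m_\C(d)$ be the least number of vectors that do phase retrieval
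in $\C^d$, and let $\alpha(n)$ count the ones in the binary expansion
of $n$. We prove that, for every $s$, the bound
$m_\C(d)\le4d-\alpha(d-1)-s$ holds on a set of dimensions of density
one. Frames below the generic count $4d-4$ had been found for $d=4$
and $d=6$. Our bound also improves, by an unbounded amount, the count
that Milgram's bilinear maps give for Hermitian measurements of
arbitrary rank. The proof uses no computer calculation.
\end{abstract}

\maketitle

\section{Statement}

Vectors $a_1,\dots,a_m\in\C^d$ \emph{do phase retrieval} if the
numbers $|\langle a_j,x\rangle|^2$ determine each $x\in\C^d$ up to a
factor of modulus one. Write $m_\C(d)$ for the smallest possible $m$,
and $\alpha=\alpha(d-1)$ for the number of ones in the binary
expansion of $d-1$. For $d>4$,
\[
4d-2-2\alpha\le m_\C(d)\le4d-4,
\]
by Wang and Xu \cite{WangXu} and by Conca, Edidin, Hering and Vinzant
\cite{CEHV}. The upper bound has been lowered in two dimensions.
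Vinzant \cite{Vinzant} found eleven vectors in $\C^4$, which Huang and
J.~Kim \cite{HuangKim} proved optimal, and M.~Kim \cite{Kim} found
nineteen in $\C^6$. If the intensities may be replaced by arbitrary
Hermitian forms, the bilinear maps of Milgram \cite{Milgram} give
$4d-3-\alpha$ measurements for odd $d$ and $4d-4-\alpha$ for even
$d\ge4$; see \cite[Theorem~3]{HMW} and \cite{WangXu}. We show that in
almost every dimension vectors do better than these counts, by an
unbounded amount.

\begin{theorem}\label{thm:main}
For every integer $s$, the dimensions $d$ with
\[
m_\C(d)\le4d-\alpha(d-1)-s
\]
form a set of natural density one.
\end{theorem}

The first step of the proof gives $m_\C(d)\le4d-3-\alpha$ for every
$d\ge2$, which at $d=6$ is the bound $19$ of \cite{Kim}.
Theorem~\ref{thm:main} is an existence result. It gives no rate for
the additional saving, and it does not close the gap to the lower
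bound.

\section{Verification}\label{sec:verification}

We reduce the problem to finding small systems of linear equations on
skew polynomials, and we build these one binary digit of $d-1$ at a
time. Each digit $1$ saves an equation. A certain word of $121$ digits
saves one more, provided that some nonlinear equations are allowed.
The multiplications in those equations are then carried out, by linear
equations, at later digits.

\subsection*{Reduction to polynomials}
Let $\cP_n$ be the space of real polynomials of degree $\le n$, and
let $\cA_n$ be the space of real polynomials $Q(z,w)=-Q(w,z)$ of
degree $\le n$ in each variable. All polynomial spaces carry the
Euclidean inner product on coefficients. Put
\[
U\wedge V=U(z)V(w)-V(z)U(w),\qquad h\otimes h=h(z)h(w).
\]
A \emph{weight of degree $k$} is a nonzero sum
$H=\sum_i\ell_i\otimes\ell_i$ with $\ell_i\in\cP_k$. We identify it
with its positive semidefinite matrix of coefficients. Define
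\[
\cC_n=\{H\cdot(U\wedge V):\ 0\le k<n,\ H\text{ a weight of degree }k,\
U,V\in\cP_{n-k}\text{ independent}\}.
\]
This subset of $\cA_n\setminus\{0\}$ is invariant under nonzero real
scalars. Its unit vectors form a compact set, since up to a scalar we
may take $\operatorname{tr}H=1$ and $U,V$ orthonormal.

A \emph{system} of level $n$ and size $N$ is a linear map
$L:\cA_n\to\R^N$, and a \emph{form} is a system of size one. The
\emph{saving} of $L$ is $2n-N$. We call $L$ \emph{nonsingular} if it
has no zero in $\cC_n$; this is an open condition. A \emph{Hankel
system} of size $M$ is one of the shape
\[
Q\mapsto\bigl(\Lambda(z^iQ)\bigr)_{0\le i<M},
\]
where $\Lambda$ is a linear functional on $\R[z,w]$. We say that $L$
has \emph{cost $\le M$} if it is a limit of systems $\Theta L_0$, with
$L_0$ Hankel of size $M$ and $\Theta$ a matrix. This property passes
to linear images and to limits, and it implies cost $\le M+1$. A
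system is \emph{admissible} if its cost is at most its size.

Sampling polynomials is the approach of \cite{BH,Kim}. The next proof
also uses the kernel criterion of \cite[Lemma~9]{BCMN} and the
factorization used in \cite{Kim}.

\begin{proposition}\label{prop:reduction}
If there is a nonsingular system of level $n$ and cost $\le N$, then
$m_\C(n+1)\le2n+1+N$.
\end{proposition}

\begin{proof}
By openness some $\Theta L_0$ is nonsingular, and then so is the
Hankel system $L_0$ of size $N$. Let $\Lambda$ be its functional. Take
$m=2n+1+N$ distinct real points $x_j$, and put
$c_j=\prod_{l\ne j}(x_j-x_l)^{-1}$, so that $\sum_jc_jp(x_j)=0$ for
$p\in\cP_{m-2}$. By interpolation there are real functionals $b_j$ on
$\cP_n$ with
\[
\Lambda(G)=\sum_jc_j\,b_j\bigl(G(x_j,\cdot)\bigr)
\qquad(\deg_zG<n+N,\ \deg_wG\le n).
\]
Identify $\C^{n+1}$ with the complex polynomials of degree $\le n$. We
claim that the $m$ functionals $f\mapsto f(x_j)+i\varepsilon b_j(f)$
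do phase retrieval for small $\varepsilon>0$.

Let $f^\#$ be $f$ with its coefficients conjugated. For a pair $f,g$,
write
\[
F=f(z)f^\#(w)-g(z)g^\#(w)=S+iQ,
\]
with $S$ real symmetric and $Q\in\cA_n$. Such $F$ form a closed cone,
that of the Hermitian matrices with at most one positive and at most
one negative eigenvalue. The $j$th intensities of $f$ and $g$ differ by
\[
F(x_j,x_j)+2\varepsilon\,b_j\bigl(Q(x_j,\cdot)\bigr)
+O(\varepsilon^2\|F\|).
\]
If the claim fails, then along a sequence $\varepsilon\to0$ all these
differences vanish at some $F$ of norm one. Multiply them by
$c_jx_j^l/\varepsilon$, where $0\le l<N$, and sum over $j$. The first
terms cancel. A limit point $F\ne0$ therefore satisfies both
$F(t,t)\equiv0$ and $L_0(Q)=0$.

For this $F$ we have $ff^\#=gg^\#\neq0$. Write $f=hu$ and $g=hv$ with
$u,v$ coprime. Then $uu^\#=vv^\#$, so $v$ is a unimodular multiple of
$u^\#$. With $u=U+iV$ and $h=h_1+ih_2$ we obtain
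\[
F=-2i\,h(z)h^\#(w)\,(U\wedge V),\qquad
Q=-2(h_1\otimes h_1+h_2\otimes h_2)(U\wedge V).
\]
Hence $Q\in\cC_n$, which contradicts $L_0(Q)=0$.
\end{proof}

\subsection*{Appending a digit}
Given $K=2^A$, split any $G\in\R[z,w]$ as
\[
G=\sum_{0\le i,j<K}z^iw^j\,G_{ij}(z^K,w^K).
\]
For $K=2$ define $TG=G_{00}+G_{11}$ and $(YG)(x)=G_{01}(x,x)$. For
general $K$ we then have $T^AG=\sum_iG_{ii}$, and we put
\[
y_A(G)=(YG,\ YTG,\ \dots,\ YT^{A-1}G).
\]
The map $y_A$ vanishes on all multiples of $z^K-w^K$. If
$Q\in\cA_n$, then $TQ\in\cA_{\lfloor n/2\rfloor}$,
$YQ\in\cP_{n-1}$, and
\begin{equation}\label{eq:Y}
Q(t,-t)=-2t\,(YQ)(t^2).
\end{equation}
The map $T^A$ sends a weight of degree $k$ to a weight of degree
$\lfloor k/K\rfloor$ with the same trace. If $Q=H\cdot(U\wedge V)$
with $U=h\,u(t^K)$ and $V=h\,v(t^K)$, and if
$\hH=H\cdot(h\otimes h)$, then
\begin{equation}\label{eq:factor}
Q=\hH\cdot(u\wedge v)(z^K,w^K),\qquad
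Q_{ij}=\hH_{ij}\cdot(u\wedge v),\qquad
T^AQ=(T^A\hH)(u\wedge v).
\end{equation}
Call a nonzero polynomial \emph{alternating} if all its roots are
simple and negative.

\begin{lemma}\label{lem:half}
Let $Q=H\cdot(U\wedge V)$, where $H$ is a weight of degree $k$ and
$U\ne0$.
\begin{enumerate}
\item[(a)] $y_A(Q)=0$ if and only if $V/U\in\R(t^K)$. If this holds
and $Q\in\cC_n$, then $T^AQ\in\cC_{\lfloor n/K\rfloor}$.
\item[(b)] If $\deg U+\deg V\le2(n-k)$ and $YQ$ is alternating of
degree $n-1$, then $k=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H(t,-t)=H_1(t^2)$. Since
$H_1(-r^2)=\sum_j|\ell_j(ir)|^2$, the polynomial $H_1\in\cP_k$ is
nonzero, and it is nonnegative on the negative axis. By \eqref{eq:Y},
$YQ=H_1\cdot Y(U\wedge V)$.

Thus $YQ=0$ exactly when $V/U$ is even. The first assertion of (a)
follows by induction, using \eqref{eq:factor}. For the second, take
$u,v$ coprime with maximal degree $j$. Then $\hH$ is a weight of
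degree $n-Kj$, so $T^A\hH$ is a weight of degree
$\lfloor n/K\rfloor-j$.

In (b), $\deg Y(U\wedge V)\le n-k-1$. So $H_1$ has $k$ simple negative
roots. As it does not change sign there, $k=0$.
\end{proof}

Let $L$ have level $p$ and size $N$, and let $n=2p+\delta$ with
$\delta\in\{0,1\}$. The \emph{lift} of $L$ through the digit $\delta$
is the system
\[
L^+(Q)=(YQ,\ L(TQ))
\]
of level $n$ and size $n+N$. Its saving exceeds that of $L$ by
$\delta$. By Lemma~\ref{lem:half}(a) it is nonsingular if $L$ is.

\begin{lemma}\label{lem:cost}
Let $L$ have size $N$ and cost $\le M$.
\begin{enumerate}
\item[(a)] The system obtained by adjoining to $L$ the coefficient of
$z^iw^j$ has cost $\le M+i+1$.
\item[(b)] If $N\le M<n$, the lift of $L$ to level $n$ has cost
$\le n+\max(N,M-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $L=\Theta L_0$, where $L_0$ is Hankel of size $M$ with
functional $\Lambda$.

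(a) Consider a form $a(Q)=b(Q(x_0,\cdot))$, with $x_0$ real and $b$ a
functional. Choose $\Lambda'$ with
$\Lambda'((z-x_0)G)=\Lambda(G)$. Apply the functional
$G\mapsto b(G(x_0,\cdot))+\varepsilon\Lambda'(G)$ to $Q$ and to
$\varepsilon^{-1}(z-x_0)z^lQ$ for $l<M$. Letting $\varepsilon\to0$
shows that $(a,L_0)$ has cost $\le M+1$. By divided differences, the
coefficient of $z^iw^j$ is a limit of sums of $i+1$ forms such as $a$.

(b) We first show that, for $D\ge M$ and any functional
$\widetilde\Lambda$, the system
\begin{equation}\label{eq:double}
Q\mapsto\Bigl(\bigl((YQ)(j^2)\bigr)_{1\le j\le D},\
\bigl(\widetilde\Lambda(z^{2i}Q)\bigr)_{0\le i<M}\Bigr)
\end{equation}
has cost $\le D+M$. Let $E(z)=\prod_{M<j\le D}(z-j)$, choose
$\Lambda'$ with $\Lambda'(EG)=\widetilde\Lambda(G)$, and set
\[
\Lambda_\varepsilon(G)=
\sum_{j=1}^{M}\Bigl(\frac{G(j,-j)}{E(j)}+\frac{G(-j,j)}{E(-j)}\Bigr)
+\sum_{j=M+1}^{D}G(j,-j)+\varepsilon\Lambda'(G).
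\]
The forms $\Lambda_\varepsilon(R(z)Q)$ with $R\in\cP_{D+M-1}$ are
combinations of the entries of one Hankel system of size $D+M$. Take
for $R$ the Lagrange polynomial of the node $j$ among the nodes
$1,\dots,D,-1,\dots,-M$. This gives a nonzero multiple of $(YQ)(j^2)$,
up to $O(\varepsilon)$. Taking $R=\varepsilon^{-1}Ez^{2i}$ gives
exactly $\widetilde\Lambda(z^{2i}Q)$, because $Q$ is skew. This proves
the assertion about \eqref{eq:double}.

With $D=n$ and $\widetilde\Lambda=\Lambda\circ T$, we find that $L^+$
has cost $\le n+M$. This settles the case $N=M$.

If $N<M$, pick $c\ne0$ in $\ker\Theta$. Take $D=n-1$, let
$\Pi(x)=\prod_{j\le D}(x-j^2)$, and choose a functional $\varphi$ with
$\varphi(x^i\Pi)=c_i$ for $0\le i<M$. Use
\[
\widetilde\Lambda=\Lambda\circ T+\lambda\,\varphi\circ Y .
\]
Let $\gamma(Q)$ be the coefficient of $x^{n-1}$ in $YQ$. Modulo the
first $D$ entries of \eqref{eq:double}, we have $YQ=\gamma(Q)\Pi$, and
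the remaining entries are $L_0(TQ)+\lambda\gamma(Q)c$. Applying
$\Theta$ to them gives $L(TQ)$. Pairing them with
$c/(\lambda\|c\|^2)$ gives $\gamma(Q)+O(1/\lambda)$. As
$\lambda\to\infty$ we recover all of $L^+$, with cost $\le n+M-1$.
\end{proof}

In particular, lifts of admissible systems with positive saving are
admissible. The form
\[
\omega(Q)=(YQ)(0)=\text{the coefficient of }z^0w^1\text{ in }Q
\]
is nonsingular and admissible at level $1$, with saving $1$. Lifting
it through the digits of $n$ gives saving $\alpha(n)$. By
Proposition~\ref{prop:reduction},
$m_\C(d)\le4d-3-\alpha(d-1)$ for all $d\ge2$.

\subsection*{Linearization}
Fix $K=2^A$, $0\le q<K$ and $e\ge1$. Put $n=Ke+q$ and $y=y_A$. On
$\cA_n$ the map $y$ takes values in
\[
\bigoplus_{0\le i<A}\cP_{\lfloor n/2^i\rfloor-1}=\R^M,\qquad
M=2n-2e-\alpha(q).
\]
Let $\cH$ be the compact set of weights of degree $q$ and trace one.
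For $0\le k\le q$, let $\cS_k\subset\cH\times\R^M$ consist of the
pairs
\[
\bigl(H\cdot(h\otimes h),\ y(H\cdot(h\wedge\rho))\bigr)
\]
whose first entry has trace one, where $H$ is a weight of degree $k$,
$h\in\cP_{q-k}$ and $\rho\in\cP_{q-k+2Ke}$. Put
\[
\cS=\bigcup_{k\ge0}\cS_k,\qquad\cS^-=\bigcup_{k\ge1}\cS_k .
\]

Since $\deg h<K$, no nonconstant polynomial in $t^K$ divides $h$. By
Lemma~\ref{lem:half}(a), the kernel of
$\rho\mapsto y(H\cdot(h\wedge\rho))$ is therefore
\begin{equation}\label{eq:kernel}
\cN_h=\{h\,c(t^K):c\in\cP_{2e}\}.
\end{equation}
Its dimension is constant. After normalizing $\|h\|=1$, the pairs
$(H,h)$ range over a compact set, so $\rho\perp\cN_h$ is bounded in
terms of its image. Hence each $\cS_k$ is closed.

\begin{lemma}\label{lem:limit}
Let $Q_\nu\in\cC_n$ converge to $Q$, and suppose that $YT^AQ$ is
alternating of degree $e-1$. If $y(Q_\nu)/\varepsilon_\nu\to\xi$ with
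$\varepsilon_\nu\to0$, then there is $\hH\in\cH$ with
\[
Q=\hH\cdot(T^AQ)(z^K,w^K),\qquad(\hH,\xi)\in\cS .
\]
\end{lemma}

\begin{proof}
After passing to a subsequence, $Q_\nu=H_\nu\cdot(U_\nu\wedge V_\nu)$
with $k$ fixed and $(H_\nu,U_\nu,V_\nu)\to(H,U,V)$. Since $y(Q)=0$, we
are in the situation of \eqref{eq:factor}, with $u,v$ coprime.
Lemma~\ref{lem:half}(b), applied to $T^AQ$, shows that
$\max(\deg u,\deg v)=e$. Thus $h\in\cP_{q-k}$. Rescale $h,u,v$ so that
$\hH$ has trace one. Then $T^AQ=u\wedge v$.

The map $(u',v')\mapsto u'v-v'u$ from $\cP_e^2$ to $\cP_{2e}$ has
kernel $\R(u,v)$, so it is onto. Kernels and right inverses of
surjective linear maps vary continuously. We can therefore choose
$(u_\nu,v_\nu)\to(u,v)$ in $\cP_e^2$ such that
\[
\rho_\nu=u_\nu(t^K)V_\nu-v_\nu(t^K)U_\nu\in\cP_{q-k+2Ke}
\]
is orthogonal to $\cN_h$. We can also choose convergent
$a_\nu,b_\nu\in\cP_e$ with $a_\nu u_\nu+b_\nu v_\nu=1$. Then
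\[
h_\nu=a_\nu(t^K)U_\nu+b_\nu(t^K)V_\nu\to h,\qquad
h_\nu\wedge\rho_\nu\equiv U_\nu\wedge V_\nu\pmod{z^K-w^K}.
\]
So $y(Q_\nu)=y(H_\nu\cdot(h_\nu\wedge\rho_\nu))$. The maps
$\rho\mapsto y(H_\nu\cdot(h_\nu\wedge\rho))$ converge to a map that is
injective on $\cN_h^\perp$, by \eqref{eq:kernel}. Hence
$\rho_\nu/\varepsilon_\nu$ converges to some $\rho$, and
$\xi=y(H\cdot(h\wedge\rho))$.
\end{proof}

For a form $a$ of level $e$ and $Q\in\cA_n$, define the symmetric
matrix
\[
a[Q]=\bigl(\tfrac12a(Q_{ij}+Q_{ji})\bigr)_{0\le i,j\le q}.
\]
In the situation of Lemma~\ref{lem:limit}, $a[Q]=a(T^AQ)\,\hH$.

We need two properties of $\cS$, which are proved in
Appendix~\ref{app:model}. Let $\mathsf w$ be the binary word of length
$120$ that consists of twelve copies of $1000000000$.

\begin{proposition}\label{prop:model}
Let $e\ge1$.
\begin{enumerate}
\item[(a)] If $A=120$ and $q$ has binary expansion $\mathsf w$, there
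is a polynomial map $\Psi:\cH\to\R^M$ whose graph is disjoint from
$\cS$.
\item[(b)] Let $A=3$ and $q=4$, and put
$\mu(\hH)=\hH_{01}+\hH_{24}$. There are $\xi_0\in\R^M$ and a linear
map $\Psi_1$ from symmetric matrices to $\R^M$ such that, uniformly as
$\lambda\to0$,
\[
\bigl(\hH,\ \xi_0+\lambda\Psi_1(\hH)\bigr)\in\cS
\quad\Longrightarrow\quad\mu(\hH)=\lambda+O(\lambda^2).
\]
\end{enumerate}
\end{proposition}

\subsection*{The construction}
Part (a) will save an equation, and part (b) will let us evaluate
$\Psi$. Call $g\in\R$ a \emph{$(\theta,C)$-product} of
$(\tau,a,b)\in\R^3$ if
\[
|g|\le C(|\tau|+|a|+|b|),\qquad\text{and}\qquad
\Bigl|g-\frac{ab}{\tau}\Bigr|\le\theta|\tau|
\ \text{ whenever }|a|,|b|<2|\tau|.
\]
This is a closed and homogeneous condition on $(\tau,a,b,g)$. The next
lemma says that the digits $0100$ can impose it.

\begin{lemma}\label{lem:gate}
For $p\ge2$ and $\theta>0$ there is a constant $C$ with the following
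property. Let $\tau,a,b$ be forms of level $p$. Let
$\cK\subset\cA_p\times\R$ be a closed cone containing no pair $(Q,g)$
in which $Q\in\cC_p$ and $g$ is a $(\theta,C)$-product of
$(\tau(Q),a(Q),b(Q))$. Then at level $n=16p+4$ there are a system $R$,
of the same size as $y_4$, and a form $G$ such that
\[
Q\in\cC_n,\quad R(Q)=0\quad\Longrightarrow\quad(T^4Q,G(Q))\notin\cK .
\]
The entries of $R$ and $G$ are linear combinations of the entries of
$y_4$, of $\tau T^4,aT^4,bT^4$, and of the coefficients of $z^iw^j$
with $i,j<48$.
\end{lemma}

\begin{proof}
Use Proposition~\ref{prop:model}(b) with $e=2p$. Choose $\Pi$
alternating of degree $e-1$ with $\Pi(0)=1$. Choose $0<\beta\le1$ so
that $\Pi+\beta(b'+a'x)$ is alternating of the same degree whenever
$|a'|,|b'|\le2$. Write $Q'=T^3Q$, and let $\tau,a,b$ stand for their
values at $TQ'$. The equations $R(Q)=0$ are
\begin{align}
YQ'&=\varepsilon\,(\tau\Pi+\beta b+\beta ax),\label{eq:g1}\\
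y_3(Q)&=\varepsilon'\bigl(\tau\xi_0+\lambda\Psi_1(\hat a[Q])\bigr).
\label{eq:g2}
\end{align}
Here $\hat a$ is a form of level $e$ that equals $a$ whenever
\eqref{eq:g1} holds. We take it to be a combination of the three
lowest coefficients of $YQ'$, which is possible because the
coefficient of $x^2$ in $\Pi$ is nonzero. Put
\[
G(Q)=\frac1\beta\Bigl(\frac{\mu(\omega[Q])}{\varepsilon\lambda}-a\Bigr).
\]
The assertion about the entries is then clear. We choose the positive
parameters in the order $\lambda,\varepsilon,\varepsilon'$.

Fix $\lambda$ and $\varepsilon$, and let $Q$ be a limit of unit
solutions in $\cC_n$ as $\varepsilon'\to0$. Then $y_3(Q)=0$, and
$\omega(Q')=\varepsilon(\tau+\beta b)$ by \eqref{eq:g1}. By
\eqref{eq:factor}, the entries of $\omega[Q]$ are
$\hH_{ij}(0,0)\,\omega(u\wedge v)$. The matrix
$(\hH_{ij}(0,0))_{i,j<8}$ is positive semidefinite, so its
off-diagonal entries are at most half its trace in modulus. Thus
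$|\mu(\omega[Q])|\le|\omega(Q')|$, and
\[
|G(Q)|\le\beta^{-1}\bigl(\lambda^{-1}|\tau+\beta b|+|a|\bigr).
\]
Suppose that $|a|,|b|<2|\tau|$. Then $YQ'$ is alternating, and
Lemma~\ref{lem:limit} applies to \eqref{eq:g2}. After division by
$\tau$ it gives
$(\hH,\ \xi_0+(\lambda a/\tau)\Psi_1(\hH))\in\cS$. Hence
$\mu(\hH)=\lambda a/\tau+O(\lambda^2)$. Since
$\omega[Q]=\varepsilon(\tau+\beta b)\hH$, we get
\[
G(Q)=ab/\tau+O(\lambda)\,|\tau|,
\]
with a constant depending only on $p$. We can thus fix $\lambda$ and
$C$, in terms of $p$ and $\theta$ alone, so that $G(Q)$ is a
$(\theta,C)$-product for every $\varepsilon$ and every such limit $Q$.

Suppose that the conclusion failed for all $\varepsilon$ and
$\varepsilon'$. Letting $\varepsilon'\to0$ gives, for each
$\varepsilon$, a unit $Q$ as above with $(T^4Q,G(Q))\in\cK$. The
values $G(Q)$ are bounded. Letting $\varepsilon\to0$ now gives
$Q\in\cC_n$ with $y_4(Q)=0$, and a $(\theta,C)$-product $g$ with
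$(T^4Q,g)\in\cK$. Since $T^4Q\in\cC_p$, this contradicts the
hypothesis on $\cK$.
\end{proof}

We identify a finite binary word beginning with $1$ with the integer
that it represents.

\begin{proposition}\label{prop:gain}
There is an absolute constant $\sigma_0$ with the following property.
Let an infinite binary word begin with $1$ and contain $0\mathsf w$
infinitely often. Let $L$ be a nonsingular admissible system, with
saving $\ge\sigma_0$, whose level is a prefix of this word. Then some
longer prefix is the level of a nonsingular admissible system with one
equation fewer than the iterated lift of $L$.
\end{proposition}

\begin{proof}
Take $A$, $K=2^A$ and $q$ as in Proposition~\ref{prop:model}(a). Put
\[
B=K^2,\qquad D=(2K)^3,\qquad\sigma_0=B+D+1.
\]
By Lemma~\ref{lem:cost}(a), adjoining all coefficients of $z^iw^j$
with $i,j<2K$ raises a cost by at most $D$. For a prefix $l$, let
$N_l$ be the size of the iterated lift of $L$ to level $l$. After
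lifting, we may assume that the level $p$ of $L$ is immediately
followed by $0\mathsf w$. Put $e=2p$ and $n=Ke+q$.

\emph{A nonlinear system.} List the monomials of $\Psi$ together with
their partial products. This writes
\[
\Psi=\sum_{j=0}^Jp_jc_j,\qquad c_j\in\R^M,\quad p_0=1,
\]
where each $p_j$ with $j\ge1$ is a matrix entry times either $p_{j-1}$
or $p_0$. Some $c_j$ may vanish. The graph of $\Psi$ is compact, so it
has positive distance from $\cS$. Choose $\theta>0$ so that
$J\theta<1$ and $J\theta\sum_j\|c_j\|$ is less than this distance.

Select $J$ later occurrences of $0100$. Each is to start at least $D$
digits after the end of the previous one, and the first at least $D$
digits after the prefix $n$. Let $C_1,\dots,C_J$ be the constants of
Lemma~\ref{lem:gate} at these positions.

For $Q\in\cA_n$ put $Q'=T^AQ$ and $g_0=\tau=\omega(Q')$. Introduce
real unknowns $g_1,\dots,g_J$. Following the factorization of $p_j$,
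let $a_j$ be the corresponding entry of $\omega[Q]$, and let $b_j$ be
$g_{j-1}$ or $g_0$. Impose the conditions
\begin{equation*}
g_j\text{ is a }(\theta,C_j)\text{-product of }(\tau,a_j,b_j).
\tag{$\ast_j$}
\end{equation*}
With $\Pi$ alternating of degree $e-1$ and $\Pi(0)=1$, impose also the
linear equations
\begin{equation}\label{eq:mixed}
L(TQ')=0,\qquad YQ'=\tau\Pi,\qquad
y_A(Q)=\varepsilon\sum_{j=0}^Jg_jc_j .
\end{equation}
The constant term of the middle equation holds identically. So
\eqref{eq:mixed} consists of $N_n-1$ equations.

We claim that for small $\varepsilon>0$ there is no solution with
$Q\in\cC_n$. Otherwise take solutions with $\|Q\|=1$ and
$\varepsilon\to0$. The conditions $(\ast_j)$ bound the $g_j$, so we
may pass to a limit. In the limit $y_A(Q)=0$, whence $Q'\in\cC_e$. If
$\tau=0$, then $YQ'=0$, and $TQ'\in\cC_p$ is a zero of $L$. So
$\tau\ne0$, and Lemma~\ref{lem:limit} gives
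\[
\omega[Q]=\tau\hH,\qquad
\Bigl(\hH,\ \sum_j(g_j/\tau)c_j\Bigr)\in\cS .
\]
The entries of $\hH$ have modulus at most one. By induction,
$(\ast_j)$ yields $|g_j/\tau-p_j(\hH)|\le j\theta$. This contradicts
the choice of $\theta$, and the claim follows. Fix such an
$\varepsilon$.

\emph{Removing the unknowns.} We now read the following digits. At
each level $l$ we keep $N_l-1$ linear equations in $Q\in\cA_l$ and in
the unknowns $g_j,\dots,g_J$ not yet removed. Together with
$(\ast_j),\dots,(\ast_J)$, they are to have no solution with
$Q\in\cC_l$. The quantities $\tau$, $a_1,\dots,a_J$ and $g_{j-1}$ are
forms of level $l$.

At a digit outside the selected words, substitute $TQ$ for $Q$ and add
the equations $YQ=0$. Lemma~\ref{lem:half}(a) shows that there is
still no solution.

At the $j$th selected word, let $\cK$ be the set of pairs $(Q,g_j)$
that extend to a solution of the linear equations and of
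$(\ast_{j+1}),\dots,(\ast_J)$. These conditions bound the later
unknowns in terms of $(Q,g_j)$, so $\cK$ is a closed cone. It
satisfies the hypothesis of Lemma~\ref{lem:gate} for $\tau,a_j,b_j$.
Substitute $T^4Q$ for $Q$ and $G(Q)$ for $g_j$, add $R(Q)=0$, and
discard $(\ast_j)$. Again there is no solution. After the last
selected word we have a nonsingular linear system of size $N_l-1$.

\emph{The cost.} Let $\Sigma_l$ be the system formed by the terms in
$Q$ of the current equations, together with $\tau$, the distinct forms
among the $a_i$, and $g_{j-1}$. Its size is at most $N_l+B$. At level
$n$ it is a linear image of the iterated lift of $L$ and of
coefficients with exponents below $2K$. So its cost is at most
$N_n+B+D$.

Suppose that $\Sigma_l$ has cost $\le N_l+E$, with $B\le E\le B+D$.
Then $N_l+E<2l$ by the choice of $\sigma_0$, so
Lemma~\ref{lem:cost}(b) applies: a lift replaces $E$ by
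$\max(B,E-1)$. Hence $E=B$ when a selected word is reached. After that
word, the new system is a linear image of the fourfold lift of the old
one and of coefficients with exponents below $48$. So $E\le B+D$ holds
again.

After the last selected word, keep only the $N_l-1$ equations and lift
them $B+D+1$ more times. By Lemma~\ref{lem:cost}(b) the result is
admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal G_s$ be the set of levels $n$ that carry a nonsingular
admissible system with saving at least $\alpha(n)+s$. For
$n\in\mathcal G_s$ and $d=n+1$, Proposition~\ref{prop:reduction} gives
\[
m_\C(d)\le4d-3-\alpha(d-1)-s.
\]
We may assume $s\ge0$. By lifting, $\mathcal G_s$ is closed under
appending digits.

Append independent fair digits to the word $1$. Almost surely
$0\mathsf w$ occurs infinitely often. The lifts of $\omega$ then reach
saving $\sigma_0$, and $s$ applications of
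Proposition~\ref{prop:gain} produce a prefix in $\mathcal G_s$. Thus
the proportion of the integers in $[2^k,2^{k+1})$ that lie in
$\mathcal G_s$ tends to one as $k\to\infty$. So $\mathcal G_s$ has
natural density one.
\end{proof}

\appendix

\section{The linearized system}\label{app:model}

This appendix proves Proposition~\ref{prop:model}. We fix $e$ and
build $(A,q)$ one digit at a time, starting from $A=q=0$.

Let $\bar X$ be the space of pairs $(h,\rho)$ with $h\in\cP_q$,
$\|h\|=1$ and $\rho\in\cP_{q+2Ke}/\cN_h$, modulo a simultaneous change
of sign. It is a vector bundle over $\RP^q$, and
\[
\dim\bar X=2n-2e=M+\alpha(q).
\]
By \eqref{eq:kernel}, the map $y(h,\rho)=y(h\wedge\rho)$ identifies
$\bar X$ with a subbundle $F$ of $\RP^q\times\R^M$. In particular
$y:\bar X\to\R^M$ is proper.

We regard $\RP^q$ as the set of matrices of rank one in $\cH$, so that
$\cS_0=F$. Let $X\subset\bar X$ be the open set where $h$ and $\rho$
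are coprime as binary forms of degrees $q$ and $q+2Ke$. If
$H\cdot(h\otimes h)$ has rank one, then so does $H$. It follows that
the part of $\cS^-$ over $\RP^q$ is exactly $\bar X\setminus X$.

Call $\xi\in\R^M$ \emph{good} if it is a regular value of $y$ on
$\bar X$ and $\cH\times\{\xi\}$ misses $\cS^-$. Then
$Z=y^{-1}(\xi)\subset X$ is a closed manifold of dimension
$\alpha(q)$, normally framed by $y$. For $A=0$, the space $X$ is a
point and $\xi=0$ is good.

\smallskip
\emph{One more digit.} Append a digit $\delta$, and mark the new
objects with primes. Thus $q'=2q+\delta$ and $y'=(Y,y\circ T)$. Define
an embedding
\[
\iota:X\times\RP^\delta\to\bar X',\qquad
(h,\rho,\ell)\mapsto\bigl(\ell\,h(t^2),\ \ell\,\rho(t^2)\bigr),
\]
where $\ell\in\cP_\delta$ has norm one. It satisfies
$y'\circ\iota=(0,y)$.

The map $Y$ is a submersion along $\iota$. Indeed, vary the odd parts
of the two polynomials, or their even parts if $\ell(0)=0$. This
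changes $Y$ by a nonzero multiple of $h\dot\rho-\rho\dot h$, and by
coprimality these expressions fill $\cP_{n'-1}$. Since
$\dim\bar X'-n'=\dim X+\delta$, the image of $\iota$ is open in
$\{Y=0\}$.

Let $\Pi$ be alternating of degree $n'-1$, with $\Pi(0)>0$. Over any
relatively compact open $O\subset X$, a tubular neighbourhood deforms
$\iota=\iota_0$ into embeddings
\[
\iota_\varepsilon:O\times\RP^\delta\to\{Y=\varepsilon\Pi\},
\]
normally framed by $Y$. For small $\varepsilon>0$ their images lie in
$X'$, by Lemma~\ref{lem:half}(b). If $\delta=0$, this also holds for
$\varepsilon=0$.

Let $\Omega_*(X)$ be the bordism group of closed manifolds with a map
to $X$ and a stable isomorphism between their tangent bundle and the
pullback of the tangent bundle of $X$.

\begin{lemma}\label{lem:step}
Let $\xi$ be good and $Z\subset O$. Take $\varepsilon=0$ if
$\delta=0$, and take $\varepsilon>0$ small if $\delta=1$. Then
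$\xi'=(\varepsilon\Pi,\xi)$ is good, and
\[
[Z']=(\iota_\varepsilon)_*[Z\times\RP^\delta]
\quad\text{in }\Omega_*(X').
\]
If $\delta=0$, then $Z'=\iota(Z)$.
\end{lemma}

\begin{proof}
Consider a point of $\cS'_k$ with second entry $(0,\xi)$. By
Lemma~\ref{lem:half}(a), its data have the form $h=\ell h_1(t^2)$ and
$\rho=\ell\rho_1(t^2)$, with $h_1,\rho_1$ coprime polynomials. Put
$j=\max(\deg h_1,\ \deg\rho_1-2Ke)$. Then
\[
k+\deg\ell\le q'-2j.
\]
Applying $T$ and \eqref{eq:factor} gives a point of $\cS_{q-j}$ with
second entry $\xi$. Since $\xi$ is good, $j=q$, and so
$k+\deg\ell\le\delta$.

Consequently $y'^{-1}(0,\xi)=\iota(Z\times\RP^\delta)$, and $(0,\xi)$
is a regular value. If $\delta=0$ we also have $k=0$, and the proof is
complete. Let $\delta=1$. By properness, $\xi'$ is a regular value for
small $\varepsilon$, and its fibre lies in the image of
$\iota_\varepsilon$. The preimages of these fibres in $O\times\RP^1$
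form a framed isotopy from $Z\times\RP^1$. Finally,
Lemma~\ref{lem:half}(b) shows that no point of $(\cS')^-$ has second
entry $\xi'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}\textup{(b)}]
After the digit $1$, the bundle $F$ has rank $M=2e+1$. So any
alternating $\Pi$ of degree $2e$ is good, and its fibre consists of
the pairs
\[
\bigl(a+bt,\ \Pi(t^2)(at-b)\bigr),\qquad a^2+b^2=1.
\]
By Lemma~\ref{lem:step}, $\xi_0=(0,0,\Pi)$ is good after the digits
$100$. For $h=\sum h_it^i\in\cP_4$ put
\[
\rho(h)=\Pi(t^8)(h_0t^4-h_4),\qquad\dot h=h_0t+h_4t^2,\qquad
\Psi_1(h\otimes h)=y\bigl(\dot h\wedge\rho(h)\bigr).
\]
The last expression is quadratic in $h$, so it defines a linear map
$\Psi_1$. The fibre $Z$ of $\xi_0$ is the circle of pairs
$(h,\rho(h))$ with $h=h_0+h_4t^4$ of norm one.

Since $\cS^-$ is closed, it misses the graph of $\xi_0+\lambda\Psi_1$
for small $\lambda$. The points in question are therefore the zeros on
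$\bar X$ of
\[
\Phi_\lambda=y-\xi_0-\lambda\Psi_1(h\otimes h).
\]
With $c=\sqrt{1+\lambda^2}$, deform $Z$ into the circle $Z_\lambda$ of
pairs $((h+\lambda\dot h)/c,\ c\rho(h))$. On $Z_\lambda$ we have
$\Phi_\lambda=O(\lambda^2)$ and $\mu=\lambda/c^2$. Now $\Phi_0$ is
proper and has $0$ as a regular value. By the implicit function
theorem in the directions normal to $Z_\lambda$, every zero of
$\Phi_\lambda$ is within $O(\lambda^2)$ of $Z_\lambda$.
\end{proof}

\emph{Spaces of rational functions.} We use the following results of
Segal \cite{Segal}. Let $\Rat_b$ be the space of complex rational
functions that vanish at infinity and have $b$ poles, counted with
multiplicity. Let $\mathcal F_{b,c}$ be the space of pairs of disjoint
effective divisors of degrees $b$ and $c$ in a plane. The zeros and
poles of $1+r$ identify $\Rat_b$ with $\mathcal F_{b,b}$.
\begin{itemize}
\item The inclusion of $\Rat_b$ in the degree $b$ component of
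$\Omega^2S^2$ induces isomorphisms on $\pi_j$ for $j<b$. These are
compatible with adding a distant point to each divisor. For $b\ge5$ we
thus have $\pi_1=\mathbb Z$ and $\pi_2=\pi_3=\mathbb Z/2$.
\item The real functions in $\Rat_{b+c}$ with Cauchy index $b-c$ form
a space homeomorphic to $\mathcal F_{b,c}$. The two divisors of $f/g$
are the roots of $g+if$ in the upper half-plane and the conjugates of
its roots in the lower half-plane.
\end{itemize}
Adding a distant point gives a homotopy equivalence
$\mathcal F_{b-1,b-1}\to\mathcal F_{b-1,b}$, as one sees by reducing
the polynomial of the second divisor modulo that of the first. So for
$b\ge8$, the similar map $\mathcal F_{b-1,b}\to\mathcal F_{b,b}$
induces isomorphisms on $\pi_j$ for $j\le6$.

Write $\TT^k$ for the $k$-torus.

\begin{lemma}\label{lem:torus}
Let $q\ge1$. Any map $\TT^3\to X$, followed by the maps $\iota$ for
nine digits $0$, is homotopic to a map that factors through $\TT^2$.
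\end{lemma}

\begin{proof}
A point of $X$ defines a self-map $\rho/(h\cdot(1+t^2)^{Ke})$ of
$\RP^1$ up to homotopy, and its degree is locally constant. Let
$X^+\subset X$ be the open set where this degree is zero and
\[
h(0)\ne0\qquad\text{or}\qquad h'(0)\rho(0)<0 .
\]
For a digit $0$, the map $\iota_\varepsilon$ with $\varepsilon>0$
takes values in the new $X^+$. Indeed, even functions have degree
zero, and on the image of $\iota_\varepsilon$ we have
$h(0)\rho'(0)-h'(0)\rho(0)=\varepsilon\Pi(0)>0$.

Assume for now that $q=2b\ge16$. We establish two facts.

\emph{First: $X^+$ is connected, $\pi_1X^+=\mathbb Z^2$, and
$\pi_2X^+$ and $\pi_3X^+$ come from the subset $U=\{h(0)\ne0\}$.}
Let $V=X^+\setminus U$, a two-sided hypersurface. Let $r$ be the sum
of the principal parts, at finite poles, of
\[
\phi(u)=u^{2Ke}\rho(1/u)/h(1/u).
\]
On $U$ the polynomial part of $\phi$ ranges over a vector space. On
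$V$ it has degree $2Ke+1$ and negative leading coefficient, which is a
convex condition. Passing to $r$ therefore gives
$U\simeq\mathcal F_{b,b}$ and, up to the order of the divisors,
$V\simeq\mathcal F_{b-1,b}$.

Pushing $V$ off to its two sides replaces $\phi$ by $\phi/(1-u/c)$,
with $c$ large and positive or large and negative. In both cases $r$
acquires a distant real pole with positive residue, and its other
principal parts hardly change. We may shrink this residue. Both maps
$V\to U$ then add a distant point to the same divisor, so they are
homotopic. Hence
\[
X^+\simeq U\cup_V(V\times S^1).
\]
As $V\to U$ induces isomorphisms on $\pi_j$ for $j\le6$, the map
$V\times S^1\to X^+$ does so for $j\le3$. This gives the first fact.

\emph{Second: the map $\iota\circ\iota$ for two digits $0$ kills
$\pi_2X^+$ and $\pi_3X^+$.} Represent a class by a sphere in $U$. By a
real affine contraction of the $u$-plane, we may assume that all poles
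of $r$ lie in a small disc about $-1$. The map $\iota\circ\iota$
replaces $r(u)$ by $r(u^4)$, which has no real poles.

A real function that vanishes at infinity and has $4q$ poles, none of
them real, is determined by its principal parts in the upper
half-plane. The space of such functions is thus homotopy equivalent to
$\Rat_{2q}$. In this space our sphere is $I(r,r)$, where $I(r_1,r_2)$
consists of the principal parts of $r_1(u^4)$ near $e^{i\pi/4}$ and
those of $r_2(u^4)$ near $e^{3i\pi/4}$. Its class is the sum of the
two classes obtained by holding one argument fixed. These two spheres
are freely homotopic: straighten the local coordinates and exchange the
two discs. Since $\pi_2\Rat_{2q}=\pi_3\Rat_{2q}=\mathbb Z/2$, the sum
is zero.

Now take the given map. After four digits it is homotopic to a map
$\gamma:\TT^3\to X^+$, with $q\ge16$. As $\pi_1X^+=\mathbb Z^2$, there
is a map $\gamma_1:\TT^3\to\TT^2\to X^+$ with the same effect on
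$\pi_1$. After a homotopy, $\gamma$ and $\gamma_1$ agree on the
$1$-skeleton. On each $2$-cell they differ by an element of
$\pi_2X^+$. So after two more digits and a homotopy, they agree on the
$2$-skeleton. One further digit, with $\iota_\varepsilon$, moves both
into $X^+$ again. They now differ by an element of $\pi_3X^+$, which
the last two digits kill.
\end{proof}

\emph{A null-bordism.} Let $\pi_*^s$ be the ring of stable homotopy
groups of spheres, and let $\mathcal R$ be its subring generated in
degrees $\le3$. The groups $\pi_1^s,\pi_2^s,\pi_3^s$ are generated by
$\eta,\eta^2,\nu$, and $\pi_4^s=\pi_{12}^s=0$ \cite{Toda}. Hence
$\eta^4=\eta\nu=\nu^4=0$, and $\mathcal R$ vanishes in degrees
$\ge10$. The framed bordism group $\Omega_*^{\mathrm{fr}}(\TT^2)$ is a
free $\pi_*^s$-module with a basis in degrees $0,1,1,2$.

\begin{lemma}\label{lem:null}
After the digits $\mathsf w$ there is a good $\xi$ with $[Z]=0$ in
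$\Omega_{12}(X)$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the tautological line bundle of $\RP^q$. Stably,
the tangent bundle of $\RP^q$ is $(q+1)\mathcal L$, and $F$ is
$(q+2Ke+1)\mathcal L$. So the tangent bundle of $X$ is stably an even
multiple of $\mathcal L$. Every real line bundle on a torus is pulled
back from a circle. Hence the pullback of the tangent bundle of $X$ to
any torus is stably trivial.

We claim that after $j$ copies of $1000000000$ there is a good $\xi$
with $[Z]=\gamma_*\zeta$, where
\begin{itemize}
\item $\gamma:\TT^2\to X$ is a map, together with a stable
trivialization of the pulled-back tangent bundle;
\item $\zeta\in\Omega_j^{\mathrm{fr}}(\TT^2)$ has all its coordinates
in $\mathcal R$.
\end{itemize}
For $j=0$, take the class of a point.

For the inductive step, choose $O$ to contain $\gamma(\TT^2)$ and a
bordism from $Z$ to $\gamma_*\zeta$. Apply Lemma~\ref{lem:step} to the
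next ten digits. The new class is $\Gamma_*(\zeta\times[S^1])$, for a
map $\Gamma$ from $\TT^3$ to the new $X$ with an induced stable
trivialization. By Lemma~\ref{lem:torus}, $\Gamma$ is homotopic to a
composite $\gamma'\kappa$ with $\kappa:\TT^3\to\TT^2$. Choose a stable
trivialization for $\gamma'$. Its pullback differs from the induced
one by a map from $\TT^3$ to the stable orthogonal group.

The new $\zeta$ therefore arises from the old one by three operations:
the product with $S^1$, the change of framing by this map, and
$\kappa_*$. Their composite is a $\pi_*^s$-linear endomorphism of
$\Omega_*^{\mathrm{fr}}(\TT^2)$ of degree one. Its matrix entries have
degree at most three, so they lie in $\mathcal R$. This proves the
claim.

For $j=12$ the coordinates of $\zeta$ have degree at least $10$, so
$\zeta=0$.
\end{proof}

\emph{Removing the zeros.} We use the following standard theorem; see
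\cite[\S3]{Koschorke} and \cite[Part~II]{CJ}. Let $E$ be a real vector
bundle of rank $r$ over a compact manifold $N$ with $\dim N\le2r-3$.
Let a section be transverse to zero and nonzero on $\partial N$. Its
derivative gives a stable isomorphism between the tangent bundle of
its zero set and the restriction of the virtual bundle $TN-E$. If the
zero set bounds over $N$ with this structure, then the section is
homotopic, relative to $\partial N$, to one without zeros.

\begin{proof}[Proof of Proposition~\ref{prop:model}\textup{(a)}]
Take $\xi$ from Lemma~\ref{lem:null}. The bundle $E=F^\perp$ over
$\RP^q$ has rank $q-12$. Split the constant section $\xi$ as
$f_0+s_0$, along $F\oplus E$. Since $\xi$ is a regular value, $s_0$ is
transverse to zero, and the projection to $\RP^q$ identifies $Z$ with
its zero set. The tangent bundle of $X$ is stably $T\RP^q-E$. The
structures that $y$ and $s_0$ induce on $Z$ agree up to the
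automorphism $-1$ of $E$.

Let $W\to X$ be a null-bordism of $Z$. As $\dim W=13$ and $q>27$, a
perturbation relative to $Z$ makes its projection to $\RP^q$ an
embedding. So there is a section $f_1$ of $F$ that equals $f_0$ on $Z$
and takes values in $X$ over a compact manifold neighbourhood $N$ of
the embedded $W$. By the theorem just quoted, $s_0$ is homotopic to a
nowhere vanishing section $s_1$, by a homotopy supported in $N$.

First move $f_0$ linearly to $f_1$, and then move $s_0$ to $s_1$. This
is a homotopy $\psi_t:\RP^q\to\R^M$ with $\psi_0=\xi$. The graph of
each $\psi_t$ meets $F$ only in $X$, so it misses $\cS^-$. The graph
of $\psi_1$ misses $F$ altogether.

Let $\pi$ be a retraction onto $\RP^q$ of a neighbourhood in $\cH$.
Since $\cS^-$ is closed, we may shrink the neighbourhood so that
$(\hH,\psi_t(\pi\hH))\notin\cS^-$ for all $t$ and all $\hH$ in it. Let
$\chi:\cH\to[0,1]$ be continuous, supported in this neighbourhood, and
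equal to one on $\RP^q$. Define
\[
\Psi(\hH)=\psi_{\chi(\hH)}(\pi\hH)
\]
on the neighbourhood, and $\Psi=\xi$ elsewhere. Since $\xi$ is good,
the graph of $\Psi$ misses $\cS^-$. It also misses $\cS_0=F$. The
graph is compact and $\cS$ is closed, so any sufficiently close
polynomial approximation of $\Psi$ has the required property.
\end{proof}

\end{document}
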